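\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\dm}{\Diamond^{-}}
\newcommand{\dpl}{\Diamond^{+}}
\newcommand{\Since}{\mathbin{\mathcal{S}}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\FP}{DatalogMTL\textsuperscript{FP}}
\newcommand{\WF}{\mathfrak{W}}
\newcommand{\past}{\mathsf{past}}
\newcommand{\fut}{\mathsf{fut}}
\newcommand{\naf}{\mathsf{not}\,}

\begin{document}
\title{Periodic Models in Full DatalogMTL with Negation\\ -- Bounding and Compressing Infinite Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Periodic Models in Full DatalogMTL with Negation}
\institute{}
\maketitle

\begin{abstract}
We study how long the repeating patterns of DatalogMTL models can be and how compactly the models can be stored. Programs may use all temporal operators, unbounded intervals, and negation under the well-founded semantics. Time is scaled so that their endpoints are integers. Our parameters are the numbers $w^-$ and $w^+$ of bits that past and future operators carry across a time point. They depend on the ground program and on the number of distinct fractional parts of the timestamps, but not on the magnitude of the timestamps.
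First, we show that every model eventually repeats with a period of at most $3^{w^-}$, and of at most $\binom{w^-}{\lfloor w^-/2\rfloor}$ for stratified programs. The latter bound is attained over the integers, and over the rationals its exponential growth rate is optimal.
Next, we show that models also repeat between timestamps. With $e$ timestamps, it suffices to store $O(e\cdot 3^{w^-+w^+})$ time units.
Finally, we compute such a representation in time $2^{O(w^-+w^+)}$ times a polynomial in the size of the ground program and the database. The same method shows that well-founded fact entailment over the rationals is \textsc{PSpace}-complete in data complexity.
\end{abstract}

\section{Introduction}
DatalogMTL~\cite{brandt} adds the operators of metric temporal logic to Datalog. Its rules can recurse through time, so a finite database may have infinitely many consequences. A reasoner that materializes them needs a finite representation.

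Bellomarini, Nissl and Sallinger~\cite{bns} studied this problem for the forward propagating fragment \FP. Their main theorem states that its models are eventually periodic, and they read a pattern length off the cycles of the dependency graph. Wa{\l}\k{e}ga et al.~\cite{saturation} later treated past and future operators together, for bounded intervals and without negation. Their representation stores the model over the whole time span of the database and adds one period on each side. It is the basis of current incremental and parallel reasoners~\cite{dred,meteorpp}.

\smallskip\noindent
\textbf{Challenge}.
These representations exclude natural programs, and their size grows with the distance between timestamps.

\begin{example}\label{ex:audit}
While an audit is pending, a report is due on every second Monday:
\begin{align*}
\dm_{[7,7]}\mathit{Monday}&\to\mathit{Monday} &
\dpl_{[0,\infty)}\mathit{Audit}&\to\mathit{Pending}\\
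\dm_{[7,7]}\mathit{Report}&\to\mathit{Recent} &
\mathit{Monday}\land\mathit{Pending}\land\naf\mathit{Recent}&\to\mathit{Report}
\end{align*}
The database contains $\mathit{Monday}@[0,1)$ and $\mathit{Audit}@[H,H]$. The program has an unbounded future operator and recursion through negation, so neither result applies. Even for the first rule alone, both approaches list about $H/7$ Mondays, which is exponential in the size of the database.
\end{example}

\noindent
\textbf{Solution}.
We count the bits that cross a time point: $w^-$ bits are read from the past and $w^+$ from the future (Definition~\ref{def:memory}). Let $w=w^-+w^+$. On any stretch of time, the model is determined by the facts in that stretch and the bits entering it, and it depends monotonically on these bits. We measure time in a unit that makes the endpoints in the program integers.

\smallskip\noindent
This leads to the following contributions.
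\begin{itemize}
\item We prove \textbf{period bounds for full DatalogMTL with well-founded negation}. Towards the future, the period is at most $\binom{w^-}{\lfloor w^-/2\rfloor}$ for stratified programs, $2^{w^-}$ for total models, and $3^{w^-}$ in general. The intervals of future operators do not enter these bounds.
\item We show that the \textbf{first two bounds are attained} over the integers. Over the rationals, for every $\varepsilon>0$, a fixed propositional \FP\ program reaches periods of $2^{(1-\varepsilon)w^-}$. We also show that the pattern length proposed in~\cite{bns} is not always a period.
\item We prove \textbf{periodicity between timestamps}. With $e$ timestamps, the whole model is described by at most $(e+1)3^w+e$ time units, however far apart the timestamps are.
\item We give a \textbf{single algorithm} for all these programs. Its running time is $2^{O(w)}$ times a polynomial in the ground program and the database. This is polynomial for a fixed ground program and integer timestamps written in binary.
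\item We show that \textbf{well-founded fact entailment over the rationals is \textsc{PSpace}-complete} in data complexity and \textsc{ExpSpace}-complete in combined complexity. Under stable models, reasoning on this timeline is undecidable~\cite{stable}.
\end{itemize}

\noindent
\textbf{Organization}.
Section~\ref{sec:prelim} fixes the language, and Section~\ref{sec:memory} introduces the memory of a program. Section~\ref{sec:periodic} presents the periodicity results and Section~\ref{sec:algorithm} the algorithm. Related work follows in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
The timeline $\mathbb{T}$ is $\mathbb{Q}$, with the continuous semantics~\cite{brandt}, or $\mathbb{Z}$~\cite{integer}. Statements hold for both unless one is named.

\smallskip\noindent
\textbf{Syntax.}
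A \emph{temporal literal} is a \emph{past} literal $\dm_\varrho P_1$, $\boxminus_\varrho P_1$, $P_1\Since_\varrho P_2$ or a \emph{future} literal $\dpl_\varrho P_1$, $\boxplus_\varrho P_1$, $P_1\Until_\varrho P_2$. Here the $P_i$ are relational atoms, and the \emph{range} $\varrho$ is a non-negative, possibly unbounded interval. A \emph{program} $\Pi$ is a finite set of rules of the forms
\[
P_1\land\dots\land P_k\land\naf P_{k+1}\land\dots\land\naf P_l\to P_0
\qquad\text{and}\qquad M\to P_0,
\]
where $0\le k\le l$ and $M$ is a temporal literal. After rescaling time, all finite endpoints of ranges are integers. The fragment \FP\ has no negation and only the operators $\dm$ and $\boxminus$. A program is \emph{stratified} if its predicates can be given levels such that no body atom has a higher level than the head, and every negated atom has a lower one. In particular, negation-free programs are stratified.

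A \emph{database} $D$ is a finite set of facts $P@\varrho$, where $P$ is a ground atom and $\varrho$ is any interval. We ground $\Pi$ over the constants of $\Pi$ and $D$, and write $\sigma$ for the size of the ground program together with $D$. Numbers are written in binary.

\smallskip\noindent
\textbf{Semantics.}
An \emph{interpretation} assigns a set of ground atoms to each time point. At time $t$:
\begin{itemize}
\item $\dm_\varrho P_1$ holds if $P_1$ holds at some $r$ with $t-r\in\varrho$;
\item $\boxminus_\varrho P_1$ holds if $P_1$ holds at every $r$ with $t-r\in\varrho$;
\item $P_1\Since_\varrho P_2$ holds if $P_2$ holds at some $r$ with $t-r\in\varrho$ and $P_1$ holds on $(r,t)$.
\end{itemize}
The future literals are the mirror images of these.

Let $T(X,J)$ be the interpretation that contains, at each time point, the atoms given by $D$ and the heads of the ground rules whose bodies hold there. Negated atoms are evaluated in $J$ and everything else in $X$. Let $\Gamma(J)$ be the least fixpoint of $X\mapsto T(X,J)$. We order pairs by \emph{precision}: $(L,U)\le_p(L',U')$ if $L\subseteq L'$ and $U\supseteq U'$. The operator
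\[
\Phi(L,U)=(\Gamma(U),\Gamma(L))
\]
is $\le_p$-monotone. Its least fixpoint $\WF=(L,U)$ is the \emph{well-founded model}~\cite{vangelder,pollaci}. Since $(U,L)$ is also a fixpoint, we have $L\subseteq U$. Atoms in $L$ are true, atoms outside $U$ are false, and the others are undefined. We write $\WF(t)$ for these truth values at time $t$. The model is \emph{total} if $L=U$. Without negation, it is the usual minimum model.

Our rules are in temporal normal form. Nested operators are removed as usual, by naming subformulas with fresh predicates and turning boxes in heads into diamonds in bodies. In a fixpoint of $\Phi$, the fresh predicates are a $\le_p$-monotone function of the old ones, so $\WF$ is preserved on the old predicates. Stratification is preserved as well. All our parameters refer to the normal form.

\smallskip\noindent
\textbf{Cells and blocks.}
We use the discretization of~\cite{complexity}. Let $E$ be the set of \emph{timestamps}, that is, finite endpoints in $D$, and let $e=|E|$. We translate $D$ so that $0\in E$, and put $E=\{0\}$ if there is no finite endpoint. Over $\mathbb{Q}$, the \emph{cells} are the points of $E+\mathbb{Z}$ and the open intervals between consecutive ones. Over $\mathbb{Z}$, they are the time points. Each \emph{unit} $[n,n+1)$, $n\in\mathbb{Z}$, consists of the same number $c$ of cells. Thus $c=1$ over $\mathbb{Z}$, and $c=2k$ over $\mathbb{Q}$ if the timestamps have $k$ distinct fractional parts.

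If $X$ and $J$ are constant on cells, then so is $T(X,J)$. Indeed, any point of a cell can be moved to any other by an order automorphism of $\mathbb{T}$ that fixes $E+\mathbb{Z}$ and commutes with $t\mapsto t+1$. Such a map preserves $D$, $X$, $J$ and all conditions $t-r\in\varrho$. Constancy on cells is also preserved by unions and intersections. We may therefore consider only such interpretations. The content of one unit is called a \emph{block}.

\section{Finite Memory}\label{sec:memory}
In this section, we describe what one part of the timeline needs to know about the rest.

\begin{definition}\label{def:memory}
For a ground atom $P$, let $d^-(P)$ be the largest finite endpoint in a ground past literal that has $P$ as an argument, or $0$ if there is none. Define $d^+(P)$ in the same way for future literals. For an interpretation $X$ and $n\in\mathbb{Z}$, we define two bit vectors.

The vector $\past_n(X)$ lists the value of each $P$ on the cells of $[n-d^-(P),n)$. It also has a \emph{flag} for each unbounded ground past literal. If the range has left endpoint $a$ and $b=n-a$, the flag states
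\begin{itemize}
\item for $\dm$ (for $\boxminus$), that $P_1$ holds somewhere (everywhere) before $b$;
\item for $\Since$, that $P_2$ holds at some $r<b$ and $P_1$ holds on $(r,b)$.
\end{itemize}
The vector $\fut_n(X)$ lists the value of each $P$ on the cells of $[n,n+d^+(P))$, and has a flag for each unbounded ground future literal. With $b=n+a$, the flag states
\begin{itemize}
\item for $\dpl$ (for $\boxplus$), that $P_1$ holds somewhere (everywhere) in $[b,\infty)$;
\item for $\Until$, that $P_2$ holds at some $r\ge b$ and $P_1$ holds on $[b,r)$.
\end{itemize}
If $u^-$ and $u^+$ are the numbers of flags, the two vectors have lengths
\[
w^-=u^-+c\sum_P d^-(P),\qquad w^+=u^++c\sum_P d^+(P).
\]
We call $w=w^-+w^+$ the \emph{memory} of $\Pi$ and $D$.
\end{definition}

\noindent
In Example~\ref{ex:audit}, over $\mathbb{Q}$ and for an integer $H$, we have $c=2$, $w^-=28$ and $w^+=1$.

A \emph{segment} is an interval $V=[i,j)$ with $i<j$ in $\mathbb{Z}\cup\{\pm\infty\}$. Its \emph{input} is $(\past_i,\fut_j)$ and its \emph{output} is $(\past_j,\fut_i)$. Components at infinite ends are omitted.

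\newcommand{\stInterface}{Let $V=[i,j)$ be a segment. The truth values of all temporal literals on $V$, and the vectors $\past_n$ and $\fut_n$ for integers $i\le n\le j$, are functions of the input $x$ of $V$ and the interpretation $X$ on $V$. These functions extend monotonically to arbitrary bit vectors $x$ and commute with integer shifts. Evaluating them on a subsegment, with the input induced by $(x,X)$, gives the same values as evaluating them on $V$.}
\begin{lemma}\label{lem:interface}\stInterface\end{lemma}

\noindent
We can thus run the program on $V$ alone. An input $x$ gives operators $T_{V,x}$ and $\Gamma_{V,x}$ on interpretations over $V$. A \emph{state} is a pair $s=(x,y)$ of inputs, and states are also ordered by $\le_p$. We put
\[
\Phi_{V,s}(L,U)=(\Gamma_{V,x}(U),\Gamma_{V,y}(L))
\]
and let $\WF_{V,s}$ be the least fixpoint of $\Phi_{V,s}$. As $\Gamma_{V,x}(J)$ is monotone in $x$ and antitone in $J$, the pair $\Phi_{V,s}(K)$ is $\le_p$-monotone in $s$ and $K$. Hence $\WF_{V,s}$ is $\le_p$-monotone in $s$. For $V=\mathbb{T}$, the input is empty and we recover $\WF$.

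The input of a segment may itself be derived from atoms inside the segment. The next lemma shows that fixing the input at its final value does not change the result.

\newcommand{\stLocality}{Let $V'\subseteq V$ be segments.
(a)~If $X=\Gamma_{V,x}(J)$ and $x'$ is the input of $V'$ induced by $(x,X)$, then $X|_{V'}=\Gamma_{V',x'}(J|_{V'})$.
(b)~If $K=\WF_{V,s}$ and $s'$ is the state of $V'$ induced by $(s,K)$, then $K|_{V'}=\WF_{V',s'}$.}
\begin{lemma}\label{lem:locality}\stLocality\end{lemma}

\section{Periodic Representations of Infinite Models}\label{sec:periodic}
A unit is \emph{marked} if it contains a timestamp. The unmarked units form two infinite segments, the \emph{tails}, and at most $e-1$ maximal bounded segments, the \emph{gaps}. The database is constant on each tail and each gap. We treat the tails first.

\subsection{Patterns Beyond the Database}\label{sec:tails}
Our main theorem extends Theorem~4 of~\cite{bns} to the whole language and bounds both the length and the start of the pattern.

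\newcommand{\stTails}{Let $\Pi$ be a program, $D$ a database, and $[n_0,\infty)$ the right tail. There are integers $q\ge0$ and $p\ge1$ such that $\WF(t+p)=\WF(t)$ for all $t\ge n_0+q$, and
\begin{itemize}
\item[(a)] $q+p\le 3^{w^-}$ and $p\le\max_j 2^j\binom{w^-}{j}$;
\item[(b)] if $\WF$ is total, then $q+p\le 2^{w^-}$;
\item[(c)] if $\Pi$ is stratified, then $\WF$ is total and $p\le\binom{w^-}{\lfloor w^-/2\rfloor}$.
\end{itemize}
The mirror statement holds on the left tail, with $w^+$ in place of $w^-$.}
\begin{theorem}\label{thm:tails}\stTails\end{theorem}

\noindent
By Lemma~\ref{lem:locality}, the past memory at $n+1$ is a fixed monotone function of the past memory at $n$. This function absorbs all derivations that go into the future and come back. Its cycles are antichains, which yields the bounds on $p$.

For comparison, the bounds in~\cite{saturation} come from counting $2^{AB}$ window contents. Here $A$ is the number of ground atoms and $B$ is the number of cells in a window of twice the depth of the program. For the bounded programs treated there, in our normal form, we have $w^-\le AB/2$. So already the bound in (b) is at most the square root of that count. It also stays unchanged when the ranges of future operators grow.

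We turn to lower bounds. Call $p>0$ a \emph{period} of the model if $\WF(t+p)=\WF(t)$ for all sufficiently large $t$.

\newcommand{\stLower}{Let $m\ge2$ and $R=\binom{m}{\lfloor m/2\rfloor}$.
\begin{itemize}
\item[(a)] Over $\mathbb{Z}$, some propositional \FP\ program and database have $w^-=m$ and least period $R$. Some propositional program with negation and database have $w^-=m$, a total model, and least period $2^m$.
\item[(b)] Over $\mathbb{Q}$, there is a propositional \FP\ program such that, for every $k\ge1$, some database with $O(k+m)$ facts gives $w^-=2k(m+12)$ and no period below $R^{2k}$.
\end{itemize}}
\begin{theorem}\label{thm:lower}\stLower\end{theorem}

\noindent
We have $R\ge2^m/(m+1)$. For any $\varepsilon>0$ and a sufficiently large fixed $m$, the periods in (b) are therefore at least $2^{(1-\varepsilon)w^-}$ for all $k$.

Part (b) also rules out any pattern length that depends only on the ground program. Lemma~2 of~\cite{bns} proposes such a length for a strongly connected dependency graph: the least common multiple of the total shifts along its simple cycles. Eventual periodicity is not affected, but this formula fails on a small example.

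\newcommand{\stLcm}{There are a propositional \FP\ program and a database such that the dependency graph is strongly connected, every simple cycle has a total shift in $\{1,2,3,4\}$, and the periods of the model are exactly the positive multiples of $5$.}
\begin{proposition}\label{prop:lcm}\stLcm\end{proposition}

\subsection{Patterns Between Timestamps}\label{sec:gaps}
In a gap, information arrives from both ends. We show that a single pattern still covers everything except two bounded margins.

\begin{definition}
A \emph{piecewise periodic representation} of $\WF$ partitions $\mathbb{T}$ into finitely many segments, each with at least one finite end. For each segment, it lists the ends in binary and a word of blocks. Repeating this word from the left end (from the right end if the left end is $-\infty$) gives $\WF$ on the segment. The last repetition may be incomplete.
\end{definition}

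\newcommand{\stGaps}{Let $N=3^w$, or $N=2^w$ if $\WF$ is total. For every gap $[i,j)$ with $j-i>N$, there are integers $0\le a<b\le N$ such that $\WF$ repeats every $b-a$ time units on $[i+a,\,j-N+b)$. Consequently, $\WF$ has a piecewise periodic representation with at most $4e+1$ segments and at most $(e+1)N+e$ blocks.}
\begin{theorem}\label{thm:gaps}\stGaps\end{theorem}

\noindent
For a fixed ground program and integer timestamps, $w$ is constant. The number of blocks is then linear in the number of timestamps, while a representation that is explicit between timestamps can have exponential size. By Theorem~\ref{thm:lower}, the exponential dependence on $w$ cannot be avoided in this format.

\begin{example}
In Example~\ref{ex:audit}, let $H=14h-1$ for an integer $h\ge2$. The segments $(-\infty,0)$, $[0,H)$, $[H,H+1)$ and $[H+1,\infty)$ are described by words of $1$, $14$, $1$ and $7$ blocks, whatever the value of $h$.
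\end{example}

\section{Reasoning Algorithm}\label{sec:algorithm}
To compute the representation of Theorem~\ref{thm:gaps}, we must cross a gap without visiting each unit. We must also handle the tails, where the fixpoint iterations may be transfinite. Both are done with finite tables.

The \emph{summary} $\Sigma_V$ of a segment $V$ maps two states $s,s'$ to the pair of outputs induced by $s'$ and $\Phi_{V,s'}(\WF_{V,s})$. The state $s$ fixes how negated atoms are read, and $s'$ supplies the input for positive derivations. Keeping the two apart prevents a positive loop across a boundary from supporting itself. A summary has at most $16^w$ entries.

\begin{algorithm}[t]
\caption{Reasoning algorithm for DatalogMTL with negation}\label{alg:main}
\textbf{Input}: A program $\Pi$ and a database $D$\\
\textbf{Output}: A piecewise periodic representation of $\WF$
\begin{algorithmic}[1]
\STATE $N\gets3^w$; split $\mathbb{T}$ into marked units, gaps and tails
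\STATE Compute the summary of each part
\FOR{each part $V=[i,j)$}
  \IF{$j-i\le N$}
    \STATE Output all blocks of $V$
  \ELSIF{$V$ is a gap}
    \STATE Find $0\le a<b\le N$ such that $\WF$ induces the same state on $[i+a,j-N+a)$ and $[i+b,j-N+b)$
    \STATE Output the blocks of $[i,i+a)$ and of $[j-N+b,j)$, and use those of $[i+a,i+b)$ as the pattern in between
  \ELSE
    \STATE Move outwards along the tail until the state of the remaining half-line repeats
    \STATE Output the blocks before the first occurrence of that state, and use those between its two occurrences as the pattern
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Line~2 of Algorithm~\ref{alg:main}, units are summarized by ordinary fixpoint iteration. Summaries of adjacent segments can be joined, so a gap of length $\ell$ needs only $O(\log\ell)$ joins. On a tail, the required fixpoints belong to a family of $2^{O(w)}$ eventually periodic candidates, which we test in turn. The states and blocks in Lines 5--11 are found by cutting the timeline at the unit in question and joining the summaries around it.

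\newcommand{\stAlgo}{For every program $\Pi$ and database $D$, Algorithm~\ref{alg:main} computes a piecewise periodic representation of $\WF$ with at most $(e+1)3^w+e$ blocks in time $2^{O(w)}\sigma^{O(1)}$. Moreover, the block of $\WF$ on $[n,n+1)$ can be computed in space polynomial in $w$, $\sigma$ and the bit length of $n$.}
\begin{theorem}\label{thm:algo}\stAlgo\end{theorem}

\noindent
The space bound shows that well-founded negation does not raise the complexity of fact entailment.

\newcommand{\stComplexity}{Over $\mathbb{Q}$, deciding whether a fact $P@\varrho$ is true in the well-founded model is \textsc{PSpace}-complete in data complexity and \textsc{ExpSpace}-complete in combined complexity.}
\begin{corollary}\label{cor:complexity}\stComplexity\end{corollary}

\section{Related Work}\label{sec:related}
Periodic models of temporal rules go back to Chomicki and Imieli\'nski~\cite{ci}. For DatalogMTL, the closest works are~\cite{bns} and~\cite{saturation}, with which we compared our results above. The latter already treats the eventual periodicity of negation-free models as known. More generally, periodicity without useful bounds can be obtained from B\"uchi's theorem, since $\WF$ is definable in monadic second-order logic over the cells. Our contribution lies in the bounds, their optimality, the compression of gaps, and the algorithm. Unbounded intervals have previously been handled by automata that decide individual entailments~\cite{complexity,practical}.

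Stratified negation in DatalogMTL has the complexity stated in Corollary~\ref{cor:complexity}~\cite{stratified}, whereas stable models lead to undecidability over $\mathbb{Q}$~\cite{stable}. Pollaci~\cite{pollaci} defined the well-founded semantics for this language. We are not aware of earlier complexity results for it.

Several of our tools come from other areas. Lemma~\ref{lem:locality} is a form of Beki\'c's principle~\cite{bekic} and is related to the cumulativity of the well-founded semantics~\cite{dix}. Computing one layer of a fixpoint from the previous layer is familiar from pushdown games~\cite{serre03}, and parity games on one-counter graphs are known to be solvable in polynomial space~\cite{serre06}. The link between cycles of monotone Boolean maps and Sperner's theorem, including the cycle through a middle layer used in Theorem~\ref{thm:lower}(a), is classical; see, for instance,~\cite{je}. The antichain count in Theorem~\ref{thm:tails}(a) also occurs in the work of Lemmens and Scheutzow on nonexpansive maps~\cite{ls}.

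\section{Conclusion}\label{sec:conclusion}
We bounded the periods of DatalogMTL models by the memory of the program, and computed representations whose number of blocks does not depend on the time span of the data. The period bounds for stratified programs and total models are exact over $\mathbb{Z}$. Over $\mathbb{Q}$, we matched only their exponential growth rate. For models with undefined atoms, we do not claim that our bound is optimal. The algorithm has not been implemented, and building summaries only for the states that occur is a natural next step.

\appendix
\section{Proofs}
We repeatedly use the Knaster--Tarski theorem: the least fixpoint of a monotone map $f$ on a complete lattice lies below every $z$ with $f(z)\le z$. We omit restrictions of $J$ to subsegments when they are clear.

\subsection{Proofs for Section~\ref{sec:memory}}

\noindent\textbf{Lemma~\ref{lem:interface}.} \stInterface

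\begin{proof}
Consider a past literal at $t\in V$. If $i=-\infty$, it inspects only $V$, so let $i$ be finite. If the range is bounded, the literal inspects each argument $P$ only within $[i-d^-(P),t]$, where the values are given by $x$ and $X$. If the range $\varrho$ is unbounded with left endpoint $a$, the arguments are given on $[i-a,t]$, and every $r<i-a$ satisfies $t-r\in\varrho$. Therefore:
\begin{itemize}
\item $\dm_\varrho P_1$ holds iff its flag is set or it has a witness $r\ge i-a$;
\item $\boxminus_\varrho P_1$ holds iff its flag is set and $P_1$ holds at all $r\ge i-a$ with $t-r\in\varrho$;
\item $P_1\Since_\varrho P_2$ holds iff it has a witness $r\ge i-a$, or its flag is set and $P_1$ holds on $[i-a,t)$.
\end{itemize}
The cell bits of $\past_n$ are copied from $x$ or $X$. Its flags are obtained by the same case distinction, from the flags at $i$ and the values on $[i-a,n-a)$.

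Future literals and $\fut_n$ are treated likewise, splitting at $j+a$. Since $t<j$, every $r\ge j+a$ satisfies $r-t\in\varrho$. For instance, $P_1\Until_\varrho P_2$ holds iff it has a witness $r<j+a$, or its flag is set and $P_1$ holds on $(t,j+a)$.

These expressions are monotone, commute with integer shifts, and make sense for every bit vector $x$. Note that $\past_n$ uses only the past part of $x$ and the part of $X$ before $n$. Similarly, $\fut_n$ uses only the future part of $x$ and the part of $X$ from $n$ on.

It remains to compare $V$ with a subsegment. Cell bits are copied in both evaluations. Now fix one literal. The bits of $x$ used for this literal and its flag are realized by an extension of $X$ to $\mathbb{T}$: follow the cell bits and, for an unbounded range, give all arguments the value of the flag beyond the splitting point. Both evaluations return the truth values and flags of the literal in this extension, so they agree. \qed
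\end{proof}

\noindent\textbf{Lemma~\ref{lem:locality}.} \stLocality

\begin{proof}
(a) Let $Z=\Gamma_{V',x'}(J)$. By Lemma~\ref{lem:interface}, $X|_{V'}$ is a fixpoint of $T_{V',x'}(\cdot,J)$, so $Z\subseteq X|_{V'}$. Let $X'$ equal $Z$ on $V'$ and $X$ elsewhere. As $X'\subseteq X$, we have $T_{V,x}(X',J)\subseteq X$, and the input of $V'$ induced by $(x,X')$ is at most $x'$. Hence
\[
T_{V,x}(X',J)|_{V'}\subseteq T_{V',x'}(Z,J)=Z.
\]
Together these give $T_{V,x}(X',J)\subseteq X'$. Thus $X\subseteq X'$, and so $X|_{V'}=Z$.

(b) Let $Z=\WF_{V',s'}$. Applying (a) to both components shows that $K|_{V'}$ is a fixpoint of $\Phi_{V',s'}$, so $Z\le_p K|_{V'}$. Let $K'$ equal $Z$ on $V'$ and $K$ elsewhere, and put $K''=\Phi_{V,s}(K')$. As $K'\le_p K$, we have $K''\le_p K$. The state $s''$ of $V'$ induced by $(s,K'')$ therefore satisfies $s''\le_p s'$. By (a),
\[
K''|_{V'}=\Phi_{V',s''}(Z)\le_p\Phi_{V',s'}(Z)=Z.
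\]
Thus $\Phi_{V,s}(K')\le_p K'$. It follows that $K\le_p K'$, and so $K|_{V'}=Z$. \qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:tails}}

\noindent\textbf{Theorem~\ref{thm:tails}.} \stTails

\begin{proof}
Let $\WF=(L,U)$ and $s_n=(\past_n(L),\past_n(U))$ for $n\ge n_0$. We first show that these states evolve by a monotone map, and then bound its cycles.

\smallskip
\textsc{Claim I}. \emph{There is a $\le_p$-monotone map $F$ with $s_{n+1}=F(s_n)$, and $s_n$ determines $\WF$ on $[n,\infty)$ up to shift.}

By Lemma~\ref{lem:locality}, $\WF$ equals $\WF_{[n,\infty),s_n}$ on $[n,\infty)$. As $D$ is constant on the tail, $\WF_{[n,\infty),s}$ depends on $n$ only by a shift. Let $F(s)$ be the pair of vectors $\past_{n+1}$ induced by $s$ and $\WF_{[n,\infty),s}$. This does not depend on $n$, and it is a composition of monotone maps. The claim follows.

Since $L\subseteq U$, each coordinate of $s_n$ is false, true or undefined. So there are at most $3^{w^-}$ different $s_n$, and at most $2^{w^-}$ if $\WF$ is total. Let $s_{n_0+q}=s_{n_0+q+p}$ be the first repetition. Claim~I gives the periodicity and both bounds on $q+p$.

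\smallskip
\textsc{Claim II}. \emph{A cycle of a monotone map $f$ on a partial order is an antichain.}

Let $z\le f^j(z)$ on a cycle of length $l$. Then $z\le f^j(z)\le f^{2j}(z)\le\dots\le f^{lj}(z)=z$, so $f^j(z)=z$.

The three-valued vectors of length $m=w^-$, ordered by precision, have $2^m m!$ maximal chains. A vector with $j$ defined coordinates lies on $j!\,(m-j)!\,2^{m-j}$ of them. Each chain meets an antichain at most once. An antichain thus has at most $\max_j2^j\binom mj$ elements, which completes (a).

\smallskip
\textsc{Claim III}. \emph{Part (c) holds.}

Give each cell bit the level of its atom, and each flag the highest level among the arguments of its literal. Write $x^{\ell}$, $x^{\le\ell}$ and $x^{<\ell}$ for the corresponding parts of a vector $x$. By stratification, the atoms of level at most $\ell$ in $\Gamma_{V,x}(J)$ depend only on $x^{\le\ell}$, monotonically, and on the atoms of level below $\ell$ in $J$.

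The components of $\WF_{V,(x,x)}$ satisfy $L'=\Gamma_{V,x}(U')$ and $U'=\Gamma_{V,x}(L')$. By induction on $\ell$, they agree up to level $\ell$, and this common part is a function of $x^{\le\ell}$ that is monotone in $x^\ell$ when $x^{<\ell}$ is fixed. Taking $V=\mathbb{T}$ shows that $\WF$ is total, so $s_n=(x_n,x_n)$. Taking $V=[n,\infty)$ gives
\[
x_{n+1}^{\ell}=F_\ell(x_n^{<\ell},x_n^{\ell}),
\]
where $F_\ell$ is monotone in its second argument for the bitwise order.

Fix $n=n_0+q$. Let $m_\ell$ be the number of bits of level $\ell$, and let $p_\ell$ be the least positive integer with $x^{\le\ell}_{n+p_\ell}=x^{\le\ell}_n$. Below the lowest level, this number is $1$. The bits below level $\ell$ evolve on their own and repeat every $p_{\ell-1}$ steps. So the vectors $x^\ell_{n+rp_{\ell-1}}$, $r\ge0$, form an orbit of one monotone map on $\{0,1\}^{m_\ell}$, namely a composition of $p_{\ell-1}$ instances of $F_\ell$. This orbit returns to its start at $r=p$, so it is a cycle.

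By Sperner's theorem, an antichain in $\{0,1\}^{m_\ell}$ has at most $\binom{m_\ell}{\lfloor m_\ell/2\rfloor}$ elements. Claim~II now gives $p_\ell\le p_{\ell-1}\binom{m_\ell}{\lfloor m_\ell/2\rfloor}$. Hence
\[
p\le\prod_\ell\binom{m_\ell}{\lfloor m_\ell/2\rfloor}
\le\binom{w^-}{\sum_\ell\lfloor m_\ell/2\rfloor}
\le\binom{w^-}{\lfloor w^-/2\rfloor}.
\]

For the left tail, the same argument applies to the segments $(-\infty,n)$ and their inputs $\fut_n$, with $n$ decreasing. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:lower}.} \stLower

\begin{proof}
Let $v_0,\dots,v_{R-1}$ be the subsets of $\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, indexed modulo $R$. A time point \emph{carries the digit} $j$ if the atoms $A_i$ true there are exactly those with $i\in v_j$. Both parts use the rules
\begin{equation}\label{eq:read}
\dm_{[1,1]}A_i\to B_i\quad(1\le i\le m),\qquad\qquad
\bigwedge_{i\in v_j}B_i\to Z_j\quad(0\le j<R).
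\end{equation}
The $v_j$ form an antichain. So if $t-1$ carries the digit $j$, then $Z_j$ is the only $Z$-atom true at $t$.

\smallskip
(a) Add the rules $Z_j\to A_i$ for $i\in v_{j+1}$, and the facts $A_i@[0,0]$ for $i\in v_0$. Nothing holds before time $0$, and by induction time $n\ge0$ carries the digit $n\bmod R$. So the least period is $R$, and $w^-=m$.

For the second statement, let the $v_j$ enumerate all $2^m$ subsets. Extend the body of the rule for $Z_j$ by an atom $G$ and by $\naf B_i$ for every $i\notin v_j$, and add the fact $G@[1,\infty)$. No $Z_j$ holds before time $1$ in either component of $\WF$, so the components agree up to time $0$. By induction, they agree at each time $n\ge0$, which carries the digit $n\bmod2^m$. Again $w^-=m$.

\smallskip
(b) We build a counter in base $R$ with one digit per cell. A \emph{type} $\theta$ consists of a kind (point or open interval) and a parity. Let $\theta'$ be $\theta$ with the other parity, and $\bar\theta$ be $\theta$ with the other kind. We add the following rules to (\ref{eq:read}), for all digits $j$ and all four types $\theta$:
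\begin{align*}
&\dm_{[1,1]}C_\theta\to C_{\theta'}\\
&Z_j\land\mathit{Inc}\to A_i\quad(i\in v_{j+1})
 &&Z_j\land\mathit{Keep}\to A_i\quad(i\in v_j)\\
&C_\theta\land\mathit{Inc}\land Z_{R-1}\to\mathit{Pass}_\theta
 &&C_\theta\land\mathit{Keep}\to\mathit{Stop}_\theta\\
&C_\eta\to\mathit{Pass}_\theta\quad(\eta\ne\theta)
 &&C_\theta\land Z_j\to\mathit{Stop}_\theta\quad(j\ne R-1)\\
&\boxminus_{[0,1]}\mathit{Pass}_\theta\to\mathit{All}_\theta
 &&\dm_{[0,1]}\mathit{Stop}_\theta\to\mathit{Some}_\theta\\
&C_\theta\land\mathit{All}_{\bar\theta}\to\mathit{Inc}
 &&C_\theta\land\mathit{Some}_{\bar\theta}\to\mathit{Keep}
\end{align*}
Choose rationals $0=r_0<\dots<r_k=1$. For $h<k$, the database contains $C_{(\mathrm{point},\mathrm{even})}@[r_h,r_h]$ and $C_{(\mathrm{open},\mathrm{even})}@(r_h,r_{h+1})$. It also contains $A_i@[0,1)$ for $i\in v_0$. Then $c=2k$. Exactly $m+12$ atoms occur under past operators, each with $d^-=1$, so $w^-=2k(m+12)$.

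Nothing holds before time $0$. A cell of unit $n\ge0$ satisfies exactly one $C_\theta$, given by its kind and the parity of $n$. All cells of unit $0$ carry the digit $0$, since no $Z_j$ holds there. Now let $n\ge1$, number the cells of each unit from the left, and suppose that those of unit $n-1$ carry the digits $j_0,\dots,j_{2k-1}$.

\smallskip
\textsc{Claim}. \emph{Cell $h$ of unit $n$ satisfies exactly one of $\mathit{Inc}$ and $\mathit{Keep}$. It satisfies $\mathit{Inc}$ iff $j_g=R-1$ for all $g<h$.}

We use induction on $h$. Let $t$ lie in cell $h$, of type $\theta$. The window $[t-1,t]$ lies within units $n-1$ and $n$. Its points of type $\bar\theta$ form exactly the cells $h-1,h-3,\dots$ of unit $n$. At all its other points, $\mathit{Pass}_{\bar\theta}$ holds and $\mathit{Stop}_{\bar\theta}$ does not. On a cell $g\in\{h-1,h-3,\dots\}$, the induction hypothesis shows that $\mathit{Pass}_{\bar\theta}$ holds iff $j_0=\dots=j_g=R-1$, and that $\mathit{Stop}_{\bar\theta}$ holds iff this fails. Thus $\mathit{All}_{\bar\theta}$ holds at $t$ iff $j_g=R-1$ for all $g<h$, and $\mathit{Some}_{\bar\theta}$ holds iff this fails. This includes the case $h=0$ and proves the claim.

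\smallskip
So unit $n$ carries the base-$R$ expansion of $n\bmod R^{2k}$, least significant digit first. The atoms $C_\theta$ force every period to be an even integer, and the digits force it to be a multiple of $R^{2k}$. \qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:lcm}.} \stLcm

\begin{proof}
Use the first construction of Theorem~\ref{thm:lower}(a) with $m=4$, but only with the five sets
\[
v_0,\dots,v_4=\{1,2\},\ \{2,3\},\ \{3,4\},\ \{1,4\},\ \{1,3\},
\]
indexed modulo $5$. The dependency graph has an edge from each body predicate to the head. It contains paths from $A_1$ to $A_2$, from $A_2$ to $A_3$, from $A_3$ to $A_4$, and from $A_4$ to $A_1$. Every other node lies on a path between two of these, so the graph is strongly connected.

The four edges from $A_i$ to $B_i$ have shift $1$, and all others have shift $0$. A simple cycle uses between one and four of the former. On either timeline, atoms hold only at integers $n\ge0$, and time $n$ carries the digit $n\bmod5$. So the periods are the positive multiples of $5$, whereas the least common multiple of the cycle shifts divides $12$. \qed
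\end{proof}

\subsection{Proofs for Section~\ref{sec:gaps}}

\noindent\textbf{Theorem~\ref{thm:gaps}.} \stGaps

\begin{proof}
Consider the $N+1$ segments $V_a=[i+a,\,j-N+a)$ for $0\le a\le N$. They have the same length and lie in the gap, so $D$ looks the same on all of them. The states induced on them by $\WF$ take at most $N$ values. Hence $V_a$ and $V_b$ have the same state for some $a<b$. By Lemma~\ref{lem:locality}, $\WF|_{V_b}$ is a shift of $\WF|_{V_a}$. That is, $\WF(t+b-a)=\WF(t)$ for all $t\in V_a$, which is the first statement.

Such a gap is described by at most three segments, with $a$, $b-a$ and $N-b$ blocks, so by $N$ blocks in total. A shorter gap is listed in full. By Theorem~\ref{thm:tails}, each tail needs at most two segments and $N$ blocks. There are at most $e$ marked units and $e-1$ gaps. This gives at most $e+3(e-1)+4$ segments and $e+(e-1)N+2N$ blocks. \qed
\end{proof}

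\subsection{Proofs for Section~\ref{sec:algorithm}}

\noindent\textbf{Theorem~\ref{thm:algo}.} \stAlgo

\begin{proof}
Call a task \emph{feasible} if one algorithm solves it in time $2^{O(w)}$ times a polynomial, and a possibly different algorithm solves it in polynomial space. The polynomials are in $w$, $\sigma$ and the bit lengths of the positions involved. We show that computing the blocks of $\WF$ and the states it induces is feasible.

All finite endpoints of ranges are at most $w$. On a bounded segment of length $\ell$, plain iteration therefore computes $\Gamma_{V,x}(J)$ and $\WF_{V,s}$ in time polynomial in $\ell$, $w$ and $\sigma$. In particular, summaries of units are feasible.

Let $V$ be the union of adjacent segments $V_1$ and $V_2$ that meet at $n$. A \emph{cut vector} is a value $z\in\{0,1\}^w$ for $(\past_n,\fut_n)$. Together with an input $x$ of $V$, it specifies inputs $x_1(z)$ and $x_2(z)$ of the two parts. Likewise, a state $s$ of $V$ and a pair $z$ of cut vectors specify states $s_1(z)$ and $s_2(z)$.

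\smallskip
\textsc{Claim I}. \emph{Let $X(z)$ equal $\Gamma_{V_r,x_r(z)}(J)$ on $V_r$, for $r=1,2$. Let $g(z)$ be the cut vector induced by $(x,X(z))$, and let $z_0$ be the least fixpoint of $g$. Then $\Gamma_{V,x}(J)=X(z_0)$.}

Both $X(\cdot)$ and $g$ are monotone. Let $z^*$ be the cut vector of $\Gamma_{V,x}(J)$. By Lemma~\ref{lem:locality}(a), $X(z^*)=\Gamma_{V,x}(J)$, so $g(z^*)=z^*$. Hence $z_0\le z^*$ and $X(z_0)\subseteq\Gamma_{V,x}(J)$. Conversely, as $g(z_0)=z_0$, the inputs induced on the parts by $(x,X(z_0))$ are $x_1(z_0)$ and $x_2(z_0)$. By Lemma~\ref{lem:interface}, $X(z_0)$ is a fixpoint of $T_{V,x}(\cdot,J)$, so it contains $\Gamma_{V,x}(J)$.

\smallskip
\textsc{Claim II}. \emph{Let $K(z)$ equal $\WF_{V_r,s_r(z)}$ on $V_r$, for $r=1,2$. Let $h(z)$ be the pair of cut vectors induced by $s$ and $\Phi_{V,s}(K(z))$, and let $z_0$ be the $\le_p$-least fixpoint of $h$. Then $\WF_{V,s}=K(z_0)$.}

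Both $K(\cdot)$ and $h$ are $\le_p$-monotone. By Lemma~\ref{lem:locality}(b), the pair $z^*$ of cut vectors of $\WF_{V,s}$ satisfies $K(z^*)=\WF_{V,s}$, and hence $h(z^*)=z^*$. So $K(z_0)\le_p\WF_{V,s}$. Conversely, as $h(z_0)=z_0$, Lemma~\ref{lem:locality}(a) gives
\[
\Phi_{V,s}(K(z_0))|_{V_r}=\Phi_{V_r,s_r(z_0)}(\WF_{V_r,s_r(z_0)})=K(z_0)|_{V_r}.
\]
So $K(z_0)$ is a fixpoint of $\Phi_{V,s}$, and $\WF_{V,s}\le_p K(z_0)$.

\smallskip
\textsc{Claim III}. \emph{An entry $\Sigma_V(s,s')$, and the states that $\WF_{V,s}$ induces on the two parts, can be computed with $O((w+1)^2)$ look-ups in $\Sigma_{V_1}$ and $\Sigma_{V_2}$.}

The value of $g$ in Claim~I consists of the past output of $V_1$ and the future output of $V_2$. When $J$ is a component of $K(z)$, all outputs of the parts are listed in $\Sigma_{V_r}(s_r(z),\cdot)$. Iterating $g$ takes at most $w+1$ steps. For any $z$ and $s'$, we thus obtain the cut vectors of $\Phi_{V,s'}(K(z))$. We also obtain its outputs, which are the future output of $V_1$ and the past output of $V_2$. With $s'=s$ this evaluates $h$, and at most $2w+1$ evaluations give the pair $z_0$ of Claim~II. One more run, with $z_0$ and the given $s'$, yields $\Sigma_V(s,s')$.

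\smallskip
\textsc{Claim IV}. \emph{Let $V$ be a bounded segment on which $D$ is constant. Then the entries of $\Sigma_V$ and the blocks of $\WF_{V,s}$ are feasible. Given access to the blocks of $J$, each block of $\Gamma_{V,x}(J)$ is computable in polynomial space.}

Split the length $\ell$ of $V$ recursively into $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$, and apply Claim~III. The recursion has depth $O(\log\ell)$, and at most two lengths occur at each depth. As $D$ is constant, a summary depends only on the length. For the time bound, we tabulate these summaries. For the space bound, we recompute each entry when it is needed, keeping $O(w+\log\ell)$ bits per depth. To obtain a block, we descend to its unit, computing the state of the relevant half at each step. The last statement follows by the same recursion with Claim~I, applied to the outputs of $\Gamma$.

\smallskip
\textsc{Claim V}. \emph{If $V$ is a half-line on which $D$ is constant, then the entries of $\Sigma_V$ are feasible.}

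We treat $V=[0,\infty)$; the other direction is symmetric. A \emph{lasso} of size $\ell$ is a sequence of blocks $\alpha\beta^\omega$ with $|\alpha|+|\beta|=\ell$.

First, let $J$ be a lasso of size $\ell=2^{O(w)}$ whose blocks are feasible. We compute $X=\Gamma_{V,x}(J)$. As $J$ has at most $\ell$ different suffixes, there are $0\le a<b\le\ell2^w$ at which $J$ has the same suffix and $(x,X)$ induces the same past vector. By Lemma~\ref{lem:locality}(a), $X$ has the same suffix at $a$ and $b$. Applying that lemma to $[0,a)$ and $[a,b)$ gives
\[
X=\Gamma_{[0,a),x_1}(J)\,\bigl(\Gamma_{[a,b),x_2}(J)\bigr)^\omega
\]
for some inputs $x_1,x_2$, where the first factor is empty if $a=0$. So $X$ is one of $2^{O(w)}$ candidate lassos, each named by a tuple $(a,b,x_1,x_2)$ of $O(w)$ bits. By the Knaster--Tarski theorem, $X$ is the least candidate $X'$ with $T_{V,x}(X',J)\subseteq X'$.

The blocks of a candidate are feasible: we use plain iteration for the time bound and Claim~IV for the space bound. We test the inclusion unit by unit. The past vector is carried along, starting from $x$. The future vector is found by looking ahead $w$ blocks plus the size of $X'$. This suffices because every block that occurs after a splitting point occurs within that distance, and because for $\Until$ only the first cell satisfying $P_2$ matters. The triple of the position in $J$, the position in $X'$ and the past vector evolves deterministically through $2^{O(w)}$ values. So only $2^{O(w)}$ units need testing. Two lassos are compared in the same way. Hence finding $X$ is feasible.

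Next, we compute $\WF_{V,s}$. Pairs of past vectors take at most $4^w$ values. Lemma~\ref{lem:locality}(b) thus gives, as above,
\[
\WF_{V,s}=\WF_{[0,a),s_1}\,\bigl(\WF_{[a,b),s_2}\bigr)^\omega
\]
for some $0\le a<b\le4^w$ and states $s_1,s_2$. These are again $2^{O(w)}$ candidates, and their blocks are feasible by Claim~IV. The model $\WF_{V,s}$ is the $\le_p$-least candidate $K$ with $\Phi_{V,s}(K)=K$. We test this equation with the procedure for $\Gamma$. The same procedure then computes $\Phi_{V,s'}(\WF_{V,s})$, whose future vectors at $0$ form $\Sigma_V(s,s')$. The enumerations are nested to constant depth, so the whole computation is feasible. This proves Claim~V.

\smallskip
Now let $n\in\mathbb{Z}$. Refine the partition into marked units, gaps and tails by cutting at $n$ and $n+1$. There are $O(e)$ parts, each with a feasible summary by the above. We join them one by one with Claim~III, tabulating or recomputing as in Claim~IV. Descending from $\mathbb{T}$, whose input is empty, gives the state that $\WF$ induces on $[n,n+1)$. From it we get the block of $\WF$ there and the vectors $\past$ and $\fut$ at both ends. All of this is feasible, which proves the space bound.

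Algorithm~\ref{alg:main} makes $O(e\cdot3^w)$ such queries, at positions whose bit length is polynomial in $w$ and $\sigma$. This gives the time bound. The proofs of Theorems~\ref{thm:tails} and~\ref{thm:gaps} show that the required repetitions exist, and that they yield a correct representation of the stated size. \qed
\end{proof}

\noindent\textbf{Corollary~\ref{cor:complexity}.} \stComplexity

\begin{proof}
Let $I$ be the smallest interval with integer ends whose interior contains $E$ and the finite endpoints of $\varrho$. By Theorem~\ref{thm:tails}, every block that occurs on one side of $I$ occurs on that side within $3^w$ units of $I$. It therefore suffices to run through $I$ and these units, and to check that $P$ is true on every cell that meets $\varrho$. By Theorem~\ref{thm:algo}, this takes space polynomial in $w$, $\sigma$ and the size of the query.

For a fixed program, $w$ and $\sigma$ are polynomial in the size of $D$. In general, they are at most exponential in the size of $\Pi$ and $D$. This gives the upper bounds. The lower bounds hold without negation, where $\WF$ is the minimum model: fact entailment over $\mathbb{Q}$ is \textsc{PSpace}-hard in data complexity~\cite{complexity} and \textsc{ExpSpace}-hard in combined complexity~\cite{brandt}. Heads $\bot$ in those reductions can be replaced by a fresh atom that unbounded diamonds propagate to all time points. \qed
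\end{proof}

\end{document}
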